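# Divergence of proximal linearized algorithms for a DC program under all small linear perturbations in infinite-dimensional real Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chuang and Yang proved weak convergence of proximal linearized algorithms for a DC function $g-h$ on a real Hilbert space. Their theorems require the strong convexity modulus $\rho$ of $g$ to be at least the Lipschitz constant $L$ of $\nabla h$. We ask whether a generic linear perturbation of the objective makes this requirement unnecessary, as it does in finite dimensions for supercoercive objectives.

For every infinite-dimensional real Hilbert space and all $L>\rho\ge0$, we construct a supercoercive DC function on which the plain, split, and hybrid algorithms fail under *every* sufficiently small linear and Tikhonov perturbation, from every starting point in a ball. The proximal parameters need only be nonsummable, and the relaxation parameters may be any numbers in $[0,1]$. Each perturbed problem has a unique global minimizer. Nevertheless, the bounded sequence of iterates has no weak limit and no critical weak cluster point.

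**MSC:** 49J52; 49M37; 90C26; 90C48

**Keywords:** DC function; Proximal linearized algorithm; Linear perturbation; Generic convergence; Critical point

## 1 Introduction

Let $H$ be a real Hilbert space, and let $\rho\ge0$ and $L>0$. We write $\mathcal D(\rho,L)$ for the class of pairs $(g,h)$ of continuous convex functions $H\to\mathbb R$ such that:

- $g-\frac\rho2\|\cdot\|^2$ is convex;
- $h$ is Fréchet differentiable, and $\nabla h$ is $L$-Lipschitz continuous;
- $f:=g-h$ is supercoercive, that is, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

For $v\in H$ and $c\ge0$, put $g_{v,c}:=g+\frac c2\|\cdot\|^2-\langle v,\cdot\rangle$. We study the perturbed DC program

$$(\mathrm{DCP}_{v,c})\qquad \text{Find }\bar x\in\arg\min_{x\in H}\{f_{v,c}(x):=g_{v,c}(x)-h(x)\}.$$

Its set of critical points is $\Omega_{v,c}:=\{x:\nabla h(x)\in\partial g_{v,c}(x)\}$. Its proximal linearized step with parameter $\beta>0$ is

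$$T_\beta x:=\arg\min_{u\in H}\Big\{g_{v,c}(u)+\frac1{2\beta}\|u-x\|^2-\langle\nabla h(x),u-x\rangle\Big\}.\tag{1.1}$$

The iteration $x_{n+1}=T_{\beta_n}x_n$ was analyzed in Euclidean spaces by Sun, Sampaio, and Candido [1] in 2003, and by Souza, Oliveira, and Soubeyran [2] in 2016. Chuang and Chen [3] and Chuang and Yang [4] adapted it to the split DC program, in which two DC programs are coupled by a linear operator. For a single program, their methods take the following forms. Here $\beta_n>0$ and $r_n\in[0,1]$.

**Algorithm 1.1** (Split proximal linearized algorithm [3], [4, Algorithm 5.2]) Given $x_1\in H$, set

$$\begin{cases}z_n:=(1-r_n)x_n+r_nT_{\beta_n}x_n,\\ x_{n+1}:=T_{\beta_n}z_n.\end{cases}$$

The choice $r_n=0$ gives the plain method of [1, 2].

**Algorithm 1.2** (Hybrid proximal linearized algorithm [4, Algorithm 5.1]) Given $x_1\in H$, set

$$\begin{cases}z_n:=(1-r_n)x_n+r_nT_{\beta_n}x_n,\\ w_n:=T_{\beta_n}z_n\quad(\text{stop if }w_n=x_n),\\ \widehat z_n:=(1-r_n)w_n+r_nT_{\beta_n}w_n,\\ D_n:=z_n-\widehat z_n,\qquad \alpha_n:=\langle x_n-w_n,D_n\rangle/\|D_n\|^2,\\ x_{n+1}:=T_{\beta_n}(x_n-\alpha_nD_n).\end{cases}$$

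All convergence theorems in [4] assume $\rho\ge L$, which makes $f$ convex. Results for nonconvex problems in Hilbert spaces use other hypotheses. Khanh et al. [5] show that strong cluster points of an inexact DC algorithm are critical, and their rate theorem assumes precompact iterates. Truong [6] obtains critical weak cluster points for a gradient method under an additional condition on the gradient.

It is natural to hope that such hypotheses only exclude exceptional data. In finite dimensions, almost every linear perturbation removes degeneracy [7], and this leads to generic convergence theorems [8]. In any Hilbert space, Stegall's variational principle [9] gives arbitrarily small $v$ for which all minimizing sequences of $f_{v,0}$ converge strongly. It needs neither convexity nor compactness. So we ask:

*If $L>\rho$, can convergence be restored by an arbitrarily small change of the linear term and of the starting point?*

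We show that the answer is negative whenever $\dim H=\infty$. Theorem 4.1 gives one pair in $\mathcal D(\rho,L)$ for which both algorithms fail for all small $v$ and $c$ and all $x_1$ in a ball, provided that $\sum\beta_n=\infty$. Since the bad pairs $(x_1,v)$ contain an open set, neither Baire category nor a random choice with full support avoids them. For Algorithm 1.1 with $\beta_n$ in a compact subset of $(0,\infty)$, generic convergence therefore holds throughout $\mathcal D(\rho,L)$ exactly when $\dim H<\infty$ or $\rho\ge L$ (Theorem 4.2).

The closest earlier examples known to us are of two kinds. Baillon [10], Güler [11], and Hundal [12] gave convex problems with weak but not strong convergence. We borrow from them the idea of moving slowly through infinitely many new directions. However, by Theorem 3.1, a generic linear perturbation destroys such behavior for supercoercive convex objectives. Recently, Li [13] and Li and Hu [14] gave finite-dimensional examples for noisy subgradient methods that persist on nonnegligible sets of linear perturbations. There the iterates converge to a critical point that is not a local minimizer.

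The new feature of our construction is that the iterates measure the unknown $v$ with increasing precision and record it in their position. The objective then uses this record to cancel the perturbation.

## 2 Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. A set is *residual* if it contains a dense $G_\delta$ set. The optimality condition for (1.1) is

$$x'=T_\beta x\iff \nabla h(x)-\frac1\beta(x'-x)\in\partial g_{v,c}(x').\tag{2.1}$$

The first lemma describes Schoenberg's Gaussian embedding [15]. Curves of this type also appear in recent examples of merely weak convergence [16].

**Lemma 2.1** *Let $E$ be a separable real Hilbert space, and let $F$ be an infinite-dimensional real Hilbert space. There is a smooth map $\Phi:E\to F$, with bounded derivatives of every order, such that*
$$\langle\Phi(a),\Phi(a')\rangle=\exp(-\|a-a'\|^2/2).$$
*Moreover:*

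(i) *$\|\Phi(a)\|=1$, and $D\Phi(a)$ is a linear isometry;*

(ii) *$\|\Phi(a)-\Phi(a')\|\ge\frac12\min\{1,\|a-a'\|\}$;*

(iii) *$\Phi(a_n)\rightharpoonup0$ whenever $\|a_n\|\to\infty$.*

*Proof* Let $W(a):=\sum_j\langle a,u_j\rangle N_j$, where $\{u_j\}$ is an orthonormal basis of $E$ and the $N_j$ are independent standard Gaussian variables. Set $\Phi(a):=\exp(iW(a))$. We regard the corresponding separable complex $L^2$ space as a real Hilbert space and embed it in $F$.

The inner product formula is the Gaussian characteristic function. By Taylor's formula and the finiteness of Gaussian moments, $\Phi$ has the bounded derivatives
$$D^l\Phi(a)(a_1,\dots,a_l)=i^lW(a_1)\cdots W(a_l)\Phi(a).$$
This also gives (i). Part (ii) follows from $2-2\exp(-s^2/2)\ge\frac14\min\{1,s^2\}$. Part (iii) holds because $\langle\Phi(a_n),\Phi(a)\rangle\to0$ for every $a$. □

**Lemma 2.2** ([17, Chap. 2]) *A continuous convex function $\varphi:H\to\mathbb R$ is Fréchet differentiable on a residual set. If it is Fréchet differentiable at $v$, $v_n\to v$, and $x_n\in\partial\varphi(v_n)$, then $x_n\to\nabla\varphi(v)$.*

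**Lemma 2.3** (Consequence of the area formula [18, Chap. 3]) *If $S:\mathbb R^d\to\mathbb R^d$ is Lipschitz continuous, then $S^{-1}(v)$ is at most countable for almost every $v$.*

## 3 Results in finite-dimensional real Hilbert space and for $\rho\ge L$

In this section, $(g,h)\in\mathcal D(\rho,L)$, $c=0$, $r_n\in[0,1]$, and $\{\beta_n\}$ lies in a compact subset of $(0,\infty)$. The following theorem uses standard arguments, including the Minty parametrization as in [7]. We include it to show that the hypotheses in Sect. 4 are exact.

**Theorem 3.1** *Suppose that $\dim H<\infty$ or $\rho\ge L$. Then, for all $v$ in a residual set, Algorithm 1.1 converges strongly to a point of $\Omega_{v,0}$ from every starting point. If $\dim H<\infty$, this set can be taken to have full Lebesgue measure.*

*Proof* The function minimized in (1.1) is convex. Its value at any $z\in[x,T_\beta x]$ is therefore at most its value at $x$. Since $h$ is convex, this gives
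$$f_{v,0}(z)\le f_{v,0}(x)-\frac1{2\beta}\|z-x\|^2.$$
The function $f_{v,0}$ is coercive and bounded below. Hence $\{x_n\}$ is bounded, $z_n-x_n\to0$, and $x_{n+1}-z_n\to0$. By (2.1) there are $v_n\to v$ with
$$v_n\in\partial g(x_{n+1})-\nabla h(x_{n+1}).\tag{3.1}$$

If $\rho\ge L$, then $f$ is convex, and its conjugate $f^*$ is finite and continuous. Relation (3.1) says that $x_{n+1}\in\partial f^*(v_n)$. Lemma 2.2 gives $x_n\to\nabla f^*(v)\in\Omega_{v,0}$ for all $v$ in a residual set.

Now let $\dim H<\infty$. The cluster set of $\{x_n\}$ is compact and connected, and it lies in $\Omega_{v,0}$ by (3.1). Put $P:=(I+\partial g)^{-1}$ and $S:=I-P-\nabla h\circ P$. Then $S$ is Lipschitz continuous, and $\Omega_{v,0}=P(S^{-1}(v))$.

Let $\mathcal N_j$ be the set of $v$ for which $\Omega_{v,0}\cap\{\|x\|\le j\}$ contains a compact connected set of diameter at least $1/j$. It is null by Lemma 2.3. It is closed, because such sets have Hausdorff convergent subsequences and $\partial g$ has a closed graph. Thus $\bigcup_j\mathcal N_j$ is null and meager. For $v$ outside this union, the cluster set is a single point. □

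## 4 Main results in infinite-dimensional real Hilbert space

Until the end of the proof of Theorem 4.1, let $\dim H=\infty$ and $L>\rho\ge0$. Put
$$\mu:=L-\rho,\qquad h:=\frac L2\|\cdot\|^2,\qquad C_0:=13000,\qquad d_1:=16C_0,\qquad\lambda:=40d_1.$$
A constant $d_2\ge d_1$ will be fixed in Lemma 4.2. A small $\varepsilon\in(0,1)$ is chosen last, and $\varepsilon_k:=2^{-k}\varepsilon$.

The iterates will pass through stages $k=0,1,2,\dots$. In stage $k$, they have three coordinates: a clock $t$, a record $a$ for which $\varepsilon_ka$ estimates the relevant part of $v$, and a probe $\zeta$. While the clock runs slowly, one block of the estimation error displaces the probe. While it runs quickly, this displacement is added to the record.

Let $F:=\ell^2$ and $V:=\mathbb R\oplus F\oplus F$. Identify $H_0:=V^4$ with a closed subspace of $H$. Let $I_j:V\to H$ be the isometry onto the $j$th factor $V_j$, with indices taken modulo 4. Take $\Phi:\mathbb R\times H_0\to F$ from Lemma 2.1. Fix a smooth $\theta:\mathbb R\to[0,\pi/2]$ with $\theta=0$ on $(-\infty,4]$ and $\theta=\pi/2$ on $[5,\infty)$.

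For $p=(t,a,\zeta)\in\mathbb R\times H_0\times V$ with $\|\zeta\|<1/2$, put $\sigma(\zeta):=\sqrt{1-\|\zeta\|^2}$ and define

$$\begin{aligned}\Gamma_k(p)&:=I_k\zeta+I_{k+2}\big(\sigma(\zeta),\,\Phi(6k+t,0),\,\Phi(k,a)\big),\\ S_kp&:=\big(t-6,\ 2(a+\lambda I_k\zeta),\ \zeta\big),\\ \gamma_k(p)&:=\cos\theta(t)\,\Gamma_k(p)+\sin\theta(t)\,\Gamma_{k+1}(S_kp).\end{aligned}\tag{4.1}$$

We use $\gamma_k$ on the convex open set $U:=\{p:-1<t<7,\ \|\zeta\|<1/2\}$.

**Lemma 4.1** *There is $C_1\ge1$, depending only on $\lambda$ and $\theta$, such that the following hold for all $k,k'\ge0$ and $p,p'\in U$.*

(i) *$\|\gamma_k\|^2=3$, and the first two derivatives of $\gamma_k$ are bounded by $C_1$. Also, $\partial_t\gamma_k$ is orthogonal to the ranges of $\partial_a\gamma_k$ and $\partial_\zeta\gamma_k$.*

(ii) *$\min\{1,|6k+t-6k'-t'|\}\le2\|\gamma_k(p)-\gamma_{k'}(p')\|$.*

(iii) *$\min\{1,\|p-p'\|\}\le C_1\|\gamma_k(p)-\gamma_k(p')\|$.*

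*Proof* (i) The derivative bounds follow from Lemma 2.1. The maps $\Gamma_k$ and $\Gamma_{k+1}\circ S_k$ take values in the orthogonal subspaces $V_k\oplus V_{k+2}$ and $V_{k+1}\oplus V_{k+3}$. Each has constant norm $\sqrt3$, so each is orthogonal to its own derivatives. For each of them, the derivative in $t$ and the derivatives in $(a,\zeta)$ lie in different summands. This proves (i).

(ii) The component of $\gamma_k(p)$ in the four middle summands of $V^4$ is $(\nu_j\Phi(6k+t,0))_j$ for a unit vector $\nu\in\mathbb R^4$. Inner products of values of $\Phi$ are positive. Hence
$$\|\gamma_k(p)-\gamma_{k'}(p')\|\ge\|\Phi(6k+t,0)-\Phi(6k'+t',0)\|,$$
and Lemma 2.1(ii) applies.

(iii) Let $C$ denote constants depending only on $\lambda$ and $\theta$. We may assume that $\Delta:=\|\gamma_k(p)-\gamma_k(p')\|$ is small. Then $|t-t'|\le2\Delta$ by (ii), so $p'':=(t,a',\zeta')$ satisfies $\|\gamma_k(p)-\gamma_k(p'')\|\le C\Delta$.

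One of $\cos\theta(t)$ and $\sin\theta(t)$ is at least $1/2$. By (4.1) and Lemma 2.1(ii), either $\|p-p''\|\le C\Delta$ or $\|S_kp-S_kp''\|\le C\Delta$. The maps $S_k^{-1}$ are uniformly Lipschitz continuous, so (iii) follows. □

In particular, $G_k:=D\gamma_k^*D\gamma_k$ satisfies $C_1^{-2}I\le G_k\le C_1^2I$. It is block diagonal with respect to $t$ and $(a,\zeta)$.

Choose a smooth function $m\ge d_1$ on $[0,6]$ that equals $2d_2$ near $0$, equals $d_1$ on $[1,2]$, and equals $d_2$ on $[3,6]$. The rule $m(t+6)=m(t)/2$ extends it smoothly to $\mathbb R$. Put $\psi(t):=\int_t^\infty m(s)\,ds$ and

$$b_k(p):=\varepsilon_k\Big(\langle a,\gamma_k(p)\rangle+\frac\lambda4\big(1+\cos\theta(t)\big)\|\zeta\|^2+\psi(t)\Big).\tag{4.2}$$

For $5<t<7$, we have $\gamma_k(p)\perp V_k$ and $\psi(t-6)=2\psi(t)$. Substitution gives

$$\gamma_k(p)=\gamma_{k+1}(S_kp),\qquad b_k(p)=b_{k+1}(S_kp)\qquad(5<t<7).\tag{4.3}$$

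Let $\|v\|\le\varepsilon$, and let $v_0$ be the orthogonal projection of $v$ onto $H_0$. The *error* of $p$ in stage $k$ is $e:=v_0/\varepsilon_k-a$. Define

$$E_k(p):=\frac{b_k(p)-\langle v,\gamma_k(p)\rangle}{\varepsilon_k}=-\langle e,\gamma_k(p)\rangle+\frac\lambda4\big(1+\cos\theta(t)\big)\|\zeta\|^2+\psi(t)\tag{4.4}$$

and $X_k:=-G_k^{-1}\nabla E_k$.

**Definition 4.1** A point $p$ is *$k$-regular* if $0\le t<6$, $\|e\|\le100$, and $\lambda\|\zeta\|\le100$.

Such a point satisfies $\|a\|\le101\cdot2^k$ and $\|\zeta\|\le1/8$.

**Lemma 4.2** *The constant $d_2$ can be chosen, independently of $\varepsilon$, $v$, and $k$, so that $X_k(p)=(\dot t,\dot a,\dot\zeta)$ satisfies the following at every $k$-regular point.*

(i) *If $t<3$, then*
$$|\dot t-m(t)|\le100,\qquad\|\dot a\|\le102,\qquad\lambda\|\dot\zeta-(I_k^*e-\lambda\zeta)\|\le12500.$$

(ii) *If $t\ge3$, then $\dot t\ge8(\|\dot a\|+\lambda\|\dot\zeta\|)+1$.*

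*In both cases, $\dot t\ge1$.*

*Proof* (i) Here $\gamma_k=\Gamma_k$ near $p$. By Lemma 2.1(i),
$$G_k=\operatorname{diag}(1,I,I+\sigma^{-2}\zeta\otimes\zeta),\qquad G_k^{-1}=\operatorname{diag}(1,I,I-\zeta\otimes\zeta).$$
Put $u:=I_k^*e-\lambda\zeta$ and $e^0:=\langle e,I_{k+2}(1,0,0)\rangle$. Differentiating (4.4) gives
$$\dot t=m(t)+\langle e,\partial_t\gamma_k\rangle,\qquad\dot a=(\partial_a\gamma_k)^*e-\gamma_k,\qquad\dot\zeta=u-\big(\langle\zeta,u\rangle+\sigma e^0\big)\zeta.$$
The first two bounds follow at once. The third follows from $|\langle\zeta,u\rangle|\le25$, $|e^0|\le100$, and $\lambda\|\zeta\|\le100$.

(ii) By (4.4), the vector $\nabla E_k+(m(t),0,0)$ is bounded by a constant depending only on $\lambda$ and $\theta$. Since $G_k$ is block diagonal, there is a constant $C_2$ of the same kind with
$$\|\dot a\|+\lambda\|\dot\zeta\|\le C_2,\qquad\dot t\ge d_2/C_1^2-C_2.$$
Take $d_2:=\max\{d_1,\,C_1^2(9C_2+1)\}$. □

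We now fix $d_2$ and $m$. Constants in $O(\cdot)$, and the required smallness of $\varepsilon$, will depend only on $\rho,L,\lambda,\theta$, and $m$.

Next, we extend the values $b_k$ to $H$ by the familiar device of taking a supremum of paraboloids. Let
$$K_k:=\{p:0\le t\le13/2,\ \|a\|\le200\cdot2^k,\ \|\zeta\|\le1/4\}.$$
At points of $U$ within distance 1 of $K_k$, the function $b_k$ and its first two derivatives are $O(\varepsilon)$.

**Definition 4.2** A triple $(k,p,\xi)$ is *admissible* if $p\in K_k$, $\xi\in H$, $\|\xi\|\le\sqrt\varepsilon$, and $D\gamma_k(p)^*\xi=\nabla b_k(p)$.

For small $\varepsilon$, such triples exist: take $\xi=D\gamma_kG_k^{-1}\nabla b_k$. Fix $x^\circ\in H$ with $\|x^\circ\|=4$, and define

$$\begin{aligned}Q_{k,p,\xi}(x)&:=b_k(p)+\langle\xi,x-\gamma_k(p)\rangle-\frac\mu2\|x-\gamma_k(p)\|^2,\\ \varphi_0(x)&:=\sup\{Q_{k,p,\xi}(x):(k,p,\xi)\text{ admissible}\},\\ \varphi_1(x)&:=\frac\mu2(2-\|x\|^2),\qquad\varphi_2(x):=\frac\mu{128}(\|x-x^\circ\|^2-64),\\ f&:=\max\{\varphi_0,\varphi_1,\varphi_2\},\qquad g:=f+h.\end{aligned}\tag{4.5}$$

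These functions do not depend on $v$, $c$, or the parameters of the algorithms.

**Lemma 4.3** *For sufficiently small $\varepsilon$, the following hold.*

(i) *$(g,h)\in\mathcal D(\rho,L)$.*

(ii) *$f=\varphi_1$ on $\{\|x\|^2<3/2\}$, and $f=\varphi_2$ on $\{\|x-x^\circ\|<1/4\}$.*

(iii) *If $(k,p,\xi)$ is admissible and $x=\gamma_k(p)$, then $\xi+Lx\in\partial g(x)$.*

*Proof* Young's inequality gives
$$Q_{k,p,\xi}(x)\le O(\varepsilon)-\frac\mu4\|x-\gamma_k(p)\|^2.\tag{4.6}$$
Hence
$$\varphi_0(x)\le\frac\mu8-\frac\mu4\big(\|x\|-\sqrt3\big)^2.\tag{4.7}$$
The function $g-\frac\rho2\|\cdot\|^2=f+\frac\mu2\|\cdot\|^2$ is a supremum of convex functions and is bounded on bounded sets. It is therefore convex and continuous. Since $f\ge\varphi_2$, we obtain (i).

On the first set in (ii), we have $\varphi_1>\mu/4$, $\varphi_0\le\mu/8$, and $\varphi_2<0$. On the second, we have $\varphi_2\ge-\mu/2$, $\varphi_0\le-7\mu/8$, and $\varphi_1\le-6\mu$. This proves (ii).

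For (iii), we first show that
$$f(x')\le b_{k'}(p')\qquad\text{whenever }p'\in K_{k'}\text{ and }x'=\gamma_{k'}(p').\tag{4.8}$$
Both $\varphi_1(x')$ and $\varphi_2(x')$ are less than $-\mu/8$, whereas $b_{k'}(p')=O(\varepsilon)$. It remains to bound $Q_{k,p,\xi}(x')$ for an admissible triple. Put $\Delta:=\|x'-\gamma_k(p)\|$. If $\Delta\ge1/(8C_1)$, then (4.6) gives the bound.

Suppose that $\Delta<1/(8C_1)$. Lemma 4.1(ii) gives $6k'+t'-6k\in[-1/4,27/4]$, so $|k-k'|\le1$. Using (4.3) if $k\ne k'$, we find $p''\in U$ with $x'=\gamma_k(p'')$ and $b_{k'}(p')=b_k(p'')$. By Lemma 4.1(iii), $\|p''-p\|\le C_1\Delta<1$.

The function $b_k-\langle\xi,\gamma_k\rangle$ has zero gradient at $p$, and its Hessian is $O(\sqrt\varepsilon)$ on $[p,p'']$. Thus, for small $\varepsilon$,
$$b_k(p'')-b_k(p)-\langle\xi,x'-\gamma_k(p)\rangle\ge-\frac\mu2\Delta^2.$$
This proves (4.8).

Consequently, the convex function $Q_{k,p,\xi}+h$ minorizes $g$ and agrees with it at $x=\gamma_k(p)$. Its gradient there is $\xi+Lx$, which proves (iii). □

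From now on, $\|v\|\le\varepsilon$ and $0\le c\le\varepsilon$. The next lemma shows that both algorithms follow the vector field $X_k$.

**Lemma 4.4** *Let $\varepsilon$ be sufficiently small. Let $p$ be $k$-regular, let $\beta>0$ and $r\in[0,1]$, and put $\delta:=\varepsilon_k\beta/(1+\beta L)$. Suppose that $\|x-\gamma_k(p)\|\le\delta^2$. Then one iteration of either algorithm from $x$, with parameters $\beta$ and $r$, is well defined and does not stop. It produces $\gamma_k(p^+)$, where*
$$p^+=p+j\delta X_k(p)+O(\delta^2).$$
*Here $j=1+r$ for Algorithm 1.1 and $j=2+r$ for Algorithm 1.2.*

*Proof* We omit the index $k$ from $\gamma,E,G,X$. Note that $\delta\le\varepsilon/L$ and $X(p)=O(1)$. Put $Y:=D\gamma(p)X(p)$. Since $\dot t\ge1$, we have $\|Y\|\ge1/C_1$. Write $y\sim s$ if
$$y=\gamma(p)+s\delta Y+O(\delta^2).$$
We claim that $y\sim s$ with $0\le s\le3$ implies
$$T_\beta y=\gamma(p'),\qquad p'=p+(s+1)\delta X(p)+O(\delta^2).\tag{4.9}$$
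In particular, $T_\beta y\sim s+1$.

Consider $\Theta:=\frac12\|\gamma(\cdot)-y\|^2+\delta E$ on the closed ball of radius $1/(4C_1^4)$ about $p$. This ball lies in $U$. On it, the first two derivatives of $E$ are $O(1)$, and
$$\nabla^2\Theta\ge\Big(C_1^{-2}-\tfrac14C_1^{-2}-O(\delta)\Big)I\ge\tfrac12C_1^{-2}I.$$
Also, $\nabla\Theta(p)=O(\delta)$. Hence $\Theta$ has a minimizer $p'=p+O(\delta)$, which is interior to the ball. It satisfies
$$D\gamma(p')^*(\gamma(p')-y)+\delta\nabla E(p')=0.\tag{4.10}$$
Expanding at $p$ gives
$$G(p)\big(p'-p-(s+1)\delta X(p)\big)=O(\delta^2),$$
which is the expansion in (4.9). Since $p$ is $k$-regular and $\dot t\ge1$, it follows that $p'\in K_k$.

Set $x':=\gamma(p')$ and
$$\xi:=v-cx'-\frac{\varepsilon_k}\delta(x'-y).$$
Then $\xi=O(\varepsilon)$, because $x'-y=O(\delta)$. Since $\|\gamma\|$ is constant, $D\gamma(p')^*x'=0$. Thus (4.10) and (4.4) give $D\gamma(p')^*\xi=\nabla b_k(p')$, and $(k,p',\xi)$ is admissible. By Lemma 4.3(iii) and $\varepsilon_k/\delta=L+1/\beta$,
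$$Ly-\frac1\beta(x'-y)=\xi+Lx'+cx'-v\in\partial g_{v,c}(x').$$
By (2.1), this proves the claim.

We apply the claim at most four times, so all implied constants remain uniform. Starting from $x\sim0$, we obtain
$$T_\beta x\sim1,\qquad z\sim r,\qquad w=T_\beta z\sim1+r,\qquad T_\beta w\sim2+r,\qquad\widehat z\sim1+2r.$$
Applying (4.9) to $z$ settles Algorithm 1.1.

For Algorithm 1.2, both $D=z-\widehat z$ and $x-w$ equal $-(1+r)\delta Y+O(\delta^2)$, so both are nonzero. The vector $\alpha D$ is the orthogonal projection of $x-w$ onto $\mathbb RD$. Hence
$$\|\alpha D-(x-w)\|\le\|D-(x-w)\|=O(\delta^2).$$
Therefore $x-\alpha D\sim1+r$, and (4.9) finishes the proof. □

**Definition 4.3** A point $p$ is *$k$-initial* if $0\le t\le1/4$, $\lambda\|\zeta\|\le90$, and
$$\|I_{k-j}^*e\|\le3^j\qquad(j=1,2,3,4).$$

Such a point has $\|e\|<86$, so it is $k$-regular.

**Lemma 4.5** *Let $\varepsilon$ be sufficiently small, let $\sum\beta_i=\infty$, and put $\delta_i:=\varepsilon_k\beta_i/(1+\beta_iL)$. Suppose that an iterate of either algorithm satisfies $\|x_n-\gamma_k(p_n)\|\le\delta_n^2$, where $p_n$ is $k$-initial. Then some later iterate equals $\gamma_{k+1}(p)$ for a $(k+1)$-initial point $p$.*

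*Proof* As long as $p_i$ is $k$-regular, Lemma 4.4 gives $x_{i+1}=\gamma_k(p_{i+1})$, where
$$p_{i+1}=p_i+\eta_iX_k(p_i)+O(\eta_i^2),\qquad\delta_i\le\eta_i\le3\delta_i.$$
Let $e_i$ be the error of $p_i$, and put $q_i:=\lambda\zeta_i$ and $u_i:=I_k^*e_i-q_i$. For small $\varepsilon$, Lemma 4.2 gives
$$\eta_i/2\le t_{i+1}-t_i\le1/4,\qquad\lambda\eta_i\le1.\tag{4.11}$$
For $t_i<3$, it also gives
$$\begin{aligned}|t_{i+1}-t_i-\eta_im(t_i)|&\le C_0\eta_i,\\ \|e_{i+1}-e_i\|&\le C_0\eta_i,\\ \|q_{i+1}-q_i-\lambda\eta_iu_i\|&\le C_0\eta_i.\end{aligned}\tag{4.12}$$
For $t_i\ge3$, it gives
$$\|e_{i+1}-e_i\|+\|q_{i+1}-q_i\|\le(t_{i+1}-t_i)/8.\tag{4.13}$$

*Steps with $t_i<3$.* Since $m(t_i)\ge16C_0$, (4.12) implies $\|e_{i+1}-e_i\|\le(t_{i+1}-t_i)/8$. The clock advances by less than 4 during these steps, so $e_i$ moves by at most $1/2$. In particular, $\|I_k^*e_i\|\le82$. Hence
$$\|q_{i+1}\|\le(1-\lambda\eta_i)\|q_i\|+83\lambda\eta_i,$$
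and the bound $\|q_i\|\le90$ is preserved. By induction, the points stay $k$-regular. Since $\sum\delta_i=\infty$, (4.11) shows that there is a first index $n'$ with $t_{n'}\ge3$.

By (4.12),
$$\|u_{i+1}\|\le(1-\lambda\eta_i)\|u_i\|+2C_0\eta_i\qquad(n\le i<n').$$
The steps with $t_i\in[1,2]$ advance the clock by at least $1/2$ in total, and each advances it by at most $2d_1\eta_i$. Thus $\sum_{n\le i<n'}\eta_i\ge1/(4d_1)$. Since $\|u_n\|\le171$, we obtain
$$\|u_{n'}\|\le171\exp\Big(-\frac\lambda{4d_1}\Big)+\frac{2C_0}\lambda=171\exp(-10)+\frac1{320}<\frac12.\tag{4.14}$$

*Steps with $3\le t_i<6$.* By (4.13), the total movements of $e_i$ and $q_i$ during these steps add up to at most $1/2$. The points therefore stay $k$-regular until the first index $n''$ with $t_{n''}\ge6$. This index exists by (4.11). Together with (4.14), these bounds give
$$6\le t_{n''}\le\frac{25}4,\qquad\|e_{n''}-e_n\|\le1,\qquad\|u_{n''}\|\le1,\qquad\|q_{n''}\|\le83.$$

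*Change of stage.* Put $p:=S_kp_{n''}$. By (4.3), $x_{n''}=\gamma_{k+1}(p)$. The error of $p$ in stage $k+1$ is
$$e^+=2(e_{n''}-I_kq_{n''}).$$
Hence $\|I_k^*e^+\|=2\|u_{n''}\|\le3$. For $j=1,2,3$, we have
$$\|I_{k-j}^*e^+\|\le2(3^j+1)\le3^{j+1}.$$
Thus $p$ is $(k+1)$-initial. □

**Theorem 4.1** *Let $H$ be an infinite-dimensional real Hilbert space, let $L>\rho\ge0$, and let $h=\frac L2\|\cdot\|^2$. There exist $g$ with $(g,h)\in\mathcal D(\rho,L)$, a point $x^*\in H$, and $\varepsilon>0$ with the following property. Suppose that*
$$\|v\|\le\varepsilon,\qquad0\le c\le\varepsilon,\qquad r_n\in[0,1],\qquad\beta_n>0,\qquad\sum_n\beta_n=\infty,$$
*and*
$$\|x_1-x^*\|\le\Big(\frac{\varepsilon\beta_1}{1+\beta_1L}\Big)^2.$$
*Then:*

(i) *$f_{v,c}$ has a unique global minimizer, and every minimizing sequence converges strongly to it.*

(ii) *Each of Algorithms 1.1 and 1.2 generates an infinite bounded sequence $\{x_n\}$. This sequence does not converge weakly and has no strongly convergent subsequence.*

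(iii) *At every weak cluster point $\bar x$ of $\{x_n\}$, the function $f_{v,c}$ is differentiable and*
$$\|\nabla f_{v,c}(\bar x)\|\ge\frac{L-\rho}2.$$
*In particular, $\bar x\notin\Omega_{v,c}$.*

*Proof* Take a sufficiently small $\varepsilon\le\mu/5$, define $g$ by (4.5), and put $x^*:=\gamma_0(0,0,0)$.

The strongly convex quadratic $\varphi_2+\frac c2\|\cdot\|^2-\langle v,\cdot\rangle$ minorizes $f_{v,c}$. Its minimizer is $x^\circ+O(\varepsilon)$. By Lemma 4.3(ii), the two functions agree near that point. This proves (i).

The point $(0,0,0)$ is $0$-initial, because its error has norm at most 1. By Lemma 4.5, either algorithm passes through every stage. Thus, for $n\ge2$,
$$x_n=\gamma_{k_n}(p_n),\qquad k_n\to\infty,\qquad\|\zeta_n\|\le1/8,\qquad\|x_n\|=\sqrt3.$$
By Lemma 2.1(iii), all terms of (4.1) that involve $\Phi$ tend weakly to zero along this sequence. The sum of the remaining terms has norm 1. Every weak cluster point therefore satisfies $\|\bar x\|\le1$, and no subsequence converges strongly.

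Define the weakly continuous map $\Pi:H\to\mathbb R^4$ by $\Pi x:=(\langle x,I_j(1,0,0)\rangle)_j$. In stage $k$, the coordinates $k+2$ and $k+3$ of $\Pi x_n$ are
$$\sigma(\zeta_n)\cos\theta(t_n)\quad\text{and}\quad\sigma(\zeta_n)\sin\theta(t_n).$$
Hence $\|\Pi x_n\|\ge7/8$, which gives $\|\bar x\|\ge7/8$.

At the beginning of stage $k\ge1$, we have $\theta(t_n)=0$. Coordinate 2 of $\Pi x_n$ is then at least $7/8$ if $k\equiv0\pmod4$, and it is zero if $k\equiv1\pmod4$. So $\{x_n\}$ does not converge weakly. This proves (ii).

Finally, $f=\varphi_1$ near $\bar x$ by Lemma 4.3(ii). Therefore
$$\|\nabla f_{v,c}(\bar x)\|=\|(c-\mu)\bar x-v\|\ge\frac78(\mu-\varepsilon)-\varepsilon\ge\frac\mu2,$$
which proves (iii). □

**Theorem 4.2** *Let $H$ be any real Hilbert space, and let $\rho\ge0$ and $L>0$. Consider Algorithm 1.1 with $c=0$, a fixed sequence $r_n\in[0,1]$, and a fixed sequence $\{\beta_n\}$ in a compact subset of $(0,\infty)$. The following are equivalent.*

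(i) *$\dim H<\infty$ or $\rho\ge L$.*

(ii) *For every $(g,h)\in\mathcal D(\rho,L)$, there is a residual set of $v$ for which the algorithm converges strongly to a critical point from every $x_1$.*

(iii) *For every $(g,h)\in\mathcal D(\rho,L)$, there is a dense set of pairs $(x_1,v)\in H\times H$ for which the algorithm converges weakly or has a critical weak cluster point.*

*Proof* Theorem 3.1 shows that (i) implies (ii). Residual sets are dense, so (ii) implies (iii). If (i) fails, Theorem 4.1 gives a nonempty open set of pairs that have neither property in (iii). □

*Remark 4.1* Replacing $g$ by $R^2g(\cdot/R)$ preserves $\rho$ and $h$, and multiplies the iterates and the perturbation $v$ by $R$. For a given $\beta_1$, both balls in Theorem 4.1 can therefore be made arbitrarily large. No example can fail for all $v\in H$, because $x_1\in\Omega_{v,0}$ whenever $v\in\partial g(x_1)-\nabla h(x_1)$.

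## 5 Applications to the split DC program and the gradient method

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. The split DC program asks for a minimizer $\bar x$ of $g_1-h_1$ such that $A\bar x$ minimizes $g_2-h_2$.

Let $T_n^{(1)}$ and $T_n^{(2)}$ be the steps (1.1) for the two pairs, with parameter $\beta_n$. The general split and hybrid algorithms [4, Algorithms 1.3 and 3.1] are obtained from Algorithms 1.1 and 1.2 by setting
$$z_n:=x_n-r_nA^*(I-T_n^{(2)})Ax_n,\qquad\widehat z_n:=w_n-r_nA^*(I-T_n^{(2)})Aw_n,$$
and using $T_n^{(1)}$ in the other steps. Theorem 4.1 treats $A=I$ with two equal pairs. The next result covers every $A$.

**Theorem 5.1** *Take $H_1=H$, and let $g,h,v,c,\{\beta_n\}$, and $x_1$ be as in Theorem 4.1. Let $H_2$, $A$, and $\{r_n\}$ be arbitrary. Put*
$$(g_1,h_1):=(g_{v,c},h),\qquad g_2=h_2:=\frac\rho2\|\cdot\|^2.$$
*Then the split DC program has a unique solution, and conclusions (ii) and (iii) of Theorem 4.1 hold for both general algorithms.*

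*Proof* Since $g_2-h_2=0$, the unique solution is the minimizer of $f_{v,c}$. Also, $T_n^{(2)}=I$. The general algorithms thus reduce to Algorithms 1.1 and 1.2 with $r_n=0$. □

The construction also gives a differentiable example.

**Theorem 5.2** *Let $\dim H=\infty$. There exist a supercoercive function $\varphi:H\to\mathbb R$ with 1-Lipschitz gradient, a point $y^*$, and $\varepsilon'>0$ with the following property. If $\|v\|\le\varepsilon'$ and $\|y_1-y^*\|\le\varepsilon'$, then the gradient sequence*
$$y_{n+1}:=y_n-(\nabla\varphi(y_n)-v)$$
*is bounded, does not converge weakly, and has no weak cluster point $\bar y$ with $\nabla\varphi(\bar y)=v$.*

*Proof* Use the construction of Theorem 4.1 with $\rho=0$, $L=1/2$, $c=0$, $\beta_n=2$, and $r_n=0$. Let $\chi:=g+\frac14\|\cdot\|^2$ and
$$\varphi(y):=\min_{u\in H}\Big\{f(u)+\frac12\|u-y\|^2\Big\}=\frac12\|y\|^2-\chi^*(y).$$
This function is supercoercive, because $f\ge\varphi_2$. Since $\chi$ is $\frac12$-strongly convex, the map $P:=\nabla\chi^*$ satisfies
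$$\langle Py-Py',y-y'\rangle\ge\frac12\|Py-Py'\|^2.$$
Hence $\nabla\varphi=I-P$ is 1-Lipschitz continuous.

By (2.1), $T_2x=P(x+v)$. Thus $x_n:=y_n-v$ satisfies $x_{n+1}=T_2x_n$. Moreover, $\nabla\varphi(\bar y)=v$ if and only if $\bar y-v\in\Omega_{v,0}$. The result follows from Theorem 4.1 with $y^*:=x^*$ and $\varepsilon':=\varepsilon^2/2$. □

*Remark 5.1* Our results concern linear and Tikhonov perturbations. We make no claim about general nonlinear perturbations, or about examples whose objective is of class $C^2$.
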